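# Which Objectives Can Learning Rate Scheduling Optimize in Federated Learning? A Classification to All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), methods such as FedAvg, FOMAML and FedDecay differ only in how they scale and combine the gradients of a local training round. A second-order Taylor expansion shows that these choices trade the loss of the shared model against its loss after fine-tuning. We determine, at every order of this expansion, all objectives on which such a method can be gradient descent for all smooth losses. The methods considered take plain gradient steps, with real and possibly random learning rates and weights that do not depend on the losses. The possible objectives are exactly the linear combinations of the loss and of inner products between Taylor coefficients of its proximal path. With full-batch steps, this leaves $\lfloor n/2\rfloor$ independent objectives at order $n\ge2$, out of exponentially many. Each is attained through order $p$ by ordinary FedAvg with a random $p$-step schedule that decays and then ends with one step of either sign. Scheduling alone can therefore follow any blend of the initial loss and the loss after proximal fine-tuning of small strength $\tau$, with gradient bias $O(\tau^p)$ for any $p$. Two restrictions are unavoidable. Beyond second order, every full-batch gradient method other than FedSGD needs negative weights. With a fresh minibatch at every step, only the two classical terms survive.

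## 1 Introduction

Federated Learning (FL) trains one model on data held by many users. In each round, users take gradient steps from the shared model and a server averages their changes (McMahan et al., 2017). When the users differ, the shared model is usually fine-tuned afterward, so training has two goals: initial model success and rapid personalization. Personalized Federated Learning (PFL) methods such as pFedMe (T. Dinh et al., 2020) state their goal as an explicit objective, and keep an additional model in order to optimize it.

Learning rate scheduling appears to offer similar control without that model. Nichol et al. (2018) showed that, to second order, a local round combines two terms. AvgGrad lowers the loss, and AvgGradInner helps fine-tuning. The paper *Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling*, which we call the FedDecay paper, showed that a within-round schedule tunes the ratio of these terms. It also reported accuracy comparable to PFL methods.

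Two Taylor terms cannot say what is being optimized. At that order, many different personalization objectives agree after rescaling, and the full update need not be the gradient of anything (Charles & Rush, 2022). We therefore ask which objectives a schedule can select, and whether those of PFL are among them.

We answer this question at every order, for smooth losses and for schedules that do not depend on the losses. Let $P(t)$ be the displacement produced by a proximal step of size $t$. Schedules can optimize the loss plus any quadratic form in the path $P$, and nothing else (Theorem 1). The list contains the objectives of pFedMe and of proximal fine-tuning, although no user ever takes a proximal step. It does not contain the one-step MAML objective. A quantitative version holds uniformly in the dimension and in the number of local steps (Theorem 2). If every step uses a fresh minibatch, AvgGrad and AvgGradInner form the complete list (Theorem 4).

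Section 2 reviews earlier work. Section 3 states the classification and its consequences for convergence, and Section 4 works through examples. All proofs are in Appendix A.

## 2 Related Work

For quadratic losses, local update methods are well understood. Charles & Konečný (2021) showed that they perform gradient descent on an explicit surrogate loss, and that MAML is among them. Wang (2026) determined the trade-off between the bias and the conditioning of such surrogates.

For general losses, the closest work is that of Charles & Rush (2022). They fix FedAvg and ask which *losses* make its update a gradient field. We ask which *methods* give a gradient field for all losses, and of which functions. The expansions of Nichol et al. (2018) and of the FedDecay paper stop at second order. We know of no earlier classification at higher orders.

Proximal personalization underlies pFedMe, Ditto (Li et al., 2021) and iMAML (Rajeswaran et al., 2019). Mishchenko et al. (2023) analyze FOMAML as an inexact gradient method on Moreau envelopes. Accurate first-order meta-gradients are available if users may re-anchor at the shared model or evaluate gradients away from their trajectory (Fallah et al., 2020; Chayti & Jaggi, 2024). A schedule has neither ability.

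Our proofs use the tree expansions of numerical integration (Hairer et al., 2006). Lemma 3 is the gradient analogue of the known criterion for Hamiltonian B-series (see also Bogfjellmo et al., 2014). The coefficients of a schedule are strict order enumerators of rooted trees (Hoffman, 2008), and Grujić (2014) observed that these become linearly dependent at five vertices. Lemma 4 is a form of the standard quasi-shuffle identity. Interpolating the iterates of a near-identity map, as in Lemma 6, is also an established technique (Gelfreich & Vieiro, 2018). The new step is to determine the intersection of the schedule fields with the gradient fields, and to identify it with the proximal path.

## 3 Methodology

Consider $M$ users with losses $F_i$ on $\mathbb R^d$. Proximal fine-tuning of strength $\tau$ sends $\theta$ to the minimizer $\operatorname{prox}_{\tau F_i}(\theta)$ of $F_i(y)+\|y-\theta\|^2/(2\tau)$. Initial model success and rapid personalization are then measured by

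$$F_{IMS}(\theta)=\frac1M\sum_{i=1}^M F_i(\theta),\qquad F_{RP}(\theta)=\frac1M\sum_{i=1}^M F_i\big(\operatorname{prox}_{\tau F_i}(\theta)\big).\tag{1}$$

Aggregation is linear, so we study the update of one user.

### 3.1 Schedules and Method Gradients

Let the user hold $q$ batches of data, with losses $f=(f_1,\dots,f_q)$. For $t\in\mathbb R^q$, write $f_t=\sum_jt_jf_j$. Full-batch training is the case $q=1$.

A **schedule** consists of a length $K$, learning rates $\eta_1,\dots,\eta_K\in\mathbb R^q$ and weights $w_1,\dots,w_K\in\mathbb R^q$. It may be random, with a law that depends on neither $f$ nor $\theta$. We require the totals $S=\sum_k\|\eta_k\|_1$ and $W=\sum_k\|w_k\|_1$ to be bounded. Starting from $\theta^{(0)}=\theta$, the local updates and the **method gradient** are

$$\theta^{(k)}=\theta^{(k-1)}-\nabla f_{\eta_k}(\theta^{(k-1)}),\qquad g_f(\theta)=\mathbb E\sum_{k=1}^K\nabla f_{w_k}(\theta^{(k-1)}).\tag{2}$$

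FedAvg, Reptile and FedDecay have $w=\eta$, so that $g_f(\theta)=\theta-\mathbb E\theta^{(K)}$. FOMAML weights only the last gradient, and FedSGD only the first. Vector learning rates cover any order, reuse or merging of batches.

Fix an integer $p\ge2$. Unless stated otherwise, constants $c,C>0$ depend only on $p$ and $q$.

**Assumption 1** (Bounded Derivatives). *Each $f_j$ is infinitely differentiable, and $\|\nabla^kf_j(\theta)\|\le1$ in operator norm for all $\theta$ and all $1\le k\le p+2$.*

Let $\mathcal F$ be the class of such losses, over all dimensions. Convexity is not assumed.

Replace $f$ by $\varepsilon f$ and expand in $\varepsilon$. The coefficient $g^{[n]}$ of $\varepsilon^n$ is the **term of degree $n$**. It contains one weight and $n-1$ learning rates. AvgGrad and AvgGradInner have degrees 1 and 2.

We call a schedule a **gradient method of order $p$** if $g^{[1]},\dots,g^{[p]}$ are gradient fields for every $f\in\mathcal F$. Nothing is assumed about the form of their potentials.

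### 3.2 The Objectives That a Schedule Can Select

**The Proximal Path.** For $\|t\|_1<1$, let $e(t)$ be the minimum over $z$ of $f_t(\theta+z)+\frac12\|z\|^2$, and let $P(t)$ be the minimizer. Thus

$$P(t)=-\nabla f_t\big(\theta+P(t)\big).\tag{3}$$

Write its Taylor series as $\sum_{\alpha\ne0}t^\alpha P_\alpha$, where $\alpha$ is a multi-index. Each $P_\alpha$ is a vector field in $\theta$, of degree $|\alpha|$ in $f$. Define

$$\mathcal O_p=\operatorname{span}\Big(\{f_1,\dots,f_q\}\cup\{\langle P_\alpha,P_\beta\rangle:\ \alpha,\beta\neq0,\ |\alpha|+|\beta|\le p\}\Big).\tag{4}$$

An element $O\in\mathcal O_p$ is a rule that assigns an objective to every $f$. Its part of degree $n$ is $O^{[n]}$.

**Theorem 1** (Classification).

1. *If a schedule is a gradient method of order $p$, there is an $O\in\mathcal O_p$ with $g^{[n]}=\nabla O^{[n]}$ for all $n\le p$.*
2. *Every $O\in\mathcal O_p$ arises in this way from a finitely supported random schedule with $K=p$ and $w=\eta$. Its first $p-1$ learning rates can be taken positive and strictly decreasing in every coordinate.*
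3. *The generators in Equation 4, with $\{\alpha,\beta\}$ unordered, have linearly independent gradients. For $q=1$ there are $\lfloor n/2\rfloor$ generators of each degree $n\ge2$, so $\dim\mathcal O_p=1+\lfloor p^2/4\rfloor$.*

For comparison, each tree with $n$ vertices gives an independent objective of degree $n$ (Lemma 3), and the number of trees grows exponentially (Otter, 1948).

Asking for gradient fields only on strongly convex losses gives the same list. Indeed, symmetry of the Jacobian of $g^{[n]}$ is a polynomial identity in the derivatives of $f$ at one point, and strongly convex losses realize an open set of these derivatives.

The classification is stable under errors. For a field $V$ that depends on $f$, put

$$\|V\|_{\mathcal F}=\sup_{f\in\mathcal F}\sup_\theta\|V_f(\theta)\|,\qquad \operatorname{Rot}(V)=\sup_{f\in\mathcal F}\ \inf_{U\in C^1}\ \sup_\theta\|V_f(\theta)-\nabla U(\theta)\|.$$

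The function $U$ may depend on $f$ in any way.

**Theorem 2** (Quantitative Form). *For every schedule with $S\le1/2$ almost surely, there is an $O\in\mathcal O_p$ such that*

$$\|g-\nabla O\|_{\mathcal F}\le C\big(\operatorname{Rot}(g)+\mathbb E[WS^p]\big).$$

The constant depends on neither $K$ nor $d$.

**Balancing Initial Model Success and Rapid Personalization.** The envelope theorem gives

$$e(t)=f_t(\theta)-\frac12\int_0^1\frac{\|P(st)\|^2}{s^2}\,ds,\qquad \frac{\partial e}{\partial t_j}=f_j\big(\theta+P(t)\big),\qquad\nabla_\theta e=-P(t).\tag{5}$$

For the first identity, differentiate $e(st)/s$ in $s$. It follows that $\mathcal O_p$ contains the truncation at degree $p$ of each of these objectives:

- the Moreau envelope $e(\tau)/\tau$, which pFedMe minimizes;
- the loss after proximal fine-tuning, evaluated on the training batch or on a validation batch;
- the squared distance between the models obtained by proximal fine-tuning on two different batches.

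For the Moreau envelope there is a closed form. With $q=1$ and all learning rates equal to $-\tau$,

$$\sum_{k=1}^{p}(-1)^{k-1}\binom pk\nabla f(\theta^{(k-1)})=\nabla_\theta\frac{e(\tau)}\tau+O(\tau^p).\tag{6}$$

**Signs and Minibatches.** The negative weights in Equation 6 cannot be avoided.

**Proposition 3** (Negative Weights Are Necessary). *Let $q=1$ and $p\ge3$. Every schedule is a gradient method of order 2. It has order 3 if and only if its defect*

$$D=\mathbb E\sum_{i\le j<k}\eta_i\eta_jw_k=\frac12\,\mathbb E\sum_kw_k\Big[\Big(\sum_{i<k}\eta_i\Big)^2+\sum_{i<k}\eta_i^2\Big]$$

*vanishes. If $S\le1/2$ almost surely, then $\operatorname{Rot}(g)\ge c|D|-C\,\mathbb E[WS^3]$. If all weights are nonnegative and $D=0$, then $g$ is a multiple of $\nabla f$.*

Next, suppose that every step draws its batch independently from a distribution $\rho$ on $\{1,\dots,q\}$. Let the scalar learning rates and weights be independent of these draws, with a law that does not depend on $q$ or $\rho$.

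**Theorem 4** (Fresh Minibatches). *If such a method is a gradient method of order $p$ for every $q$ and $\rho$, then there are constants $m_1,m_2$ with*

$$g^{[1]}=m_1\nabla f_\rho,\qquad g^{[2]}=-\frac{m_2}2\nabla\|\nabla f_\rho\|^2,\qquad g^{[n]}=0\quad(3\le n\le p).$$

*Every pair $(m_1,m_2)$ is attained with $K=2$.*

**Convergence Analysis.** Let $q=1$ and $\lambda\in[0,1]$, and put $F_\lambda=(1-\lambda)F_{IMS}+\lambda F_{RP}$. The convergence theorem of the FedDecay paper uses vanishing learning rates and targets $F_{IMS}$. Theorem 1 lets us target any chosen balance.

**Theorem 5** (Convergence to a Chosen Balance). *For each $p$ and $\lambda$ there are constants $C,\tau_0>0$, and a random schedule as in Theorem 1(2), with the following property. Let every $F_i$ satisfy Assumption 1 and be bounded below, and let $0<\tau\le\tau_0$. In each of $N$ rounds, uniformly sampled users run the schedule with its learning rates multiplied by $\tau$. The server adds their average change, multiplied by $1/(\tau\sqrt N)$. Then the shared models $\theta_0,\dots,\theta_{N-1}$ satisfy*

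$$\frac1N\sum_{m=0}^{N-1}\mathbb E\|\nabla F_\lambda(\theta_m)\|^2\le C\Big(\frac{1+F_\lambda(\theta_0)-\inf F_\lambda}{\sqrt N}+\tau^{2p}\Big).$$

Each user stores one model and takes $p$ plain gradient steps. For analytic losses the bias can be made exponentially small, and under convexity $\tau$ need not be small.

**Assumption 2** (Uniform Analyticity). *We have $q=1$ and $\|\nabla^{k+1}f(\theta)\|\le k!$ for all $\theta$ and all $k\ge0$.*

After rescaling, this covers logistic regression with bounded features.

**Theorem 6** (Analytic Losses). *Let Assumption 2 hold.*

1. *If $0<|\tau|\le1/(24p)$, the error in Equation 6 is at most $2(48p|\tau|)^p$. A suitable $p$ therefore gives error $e^{-\Omega(1/|\tau|)}$.*
2. *Fix any $\tau>0$, $\lambda\in[0,1]$ and $\epsilon\in(0,1/2)$. There are $n\le C_\tau\log(1/\epsilon)$ deterministic schedules, each with $n$ steps, a constant positive learning rate and real weights, whose method gradients sum to within $\epsilon$ of $\nabla[(1-\lambda)f+\lambda f\circ\operatorname{prox}_{\tau f}]$. The same schedules work for all convex $f$, all $\theta$ and all $d$. The statement also holds for the Moreau envelope.*

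## 4 Worked Examples

**Existing Methods.** Table 1 adds the next order to the comparison in the FedDecay paper, for full-batch steps. FedDecay uses $\eta_k=w_k=\eta\beta^{k-1}$ with $0<\beta<1$. For $K\ge2$, the defects of FedDecay, FedAvg and FOMAML are all positive. The second-order ratio thus describes these methods up to the last order at which they have an objective for all smooth losses.

| Method | FedSGD | FedDecay | FedAvg | FOMAML |
|---|---|---|---|---|
| Ratio of AvgGradInner to AvgGrad | $0$ | $\dfrac{(\beta-\beta^K)\eta}{1-\beta^2}$ | $\dfrac{(K-1)\eta}2$ | $(K-1)\eta$ |
| Normalized defect $D/\sum_kw_k$ | $0$ | $\dfrac{\beta(1-\beta^{K-1})(1-\beta^{K+1})\eta^2}{(1-\beta^2)(1-\beta^3)}$ | $\dfrac{(K^2-1)\eta^2}6$ | $\dfrac{K(K-1)\eta^2}2$ |

Table 1: The first row is from the FedDecay paper. The second evaluates the defect of Proposition 3.

**The List Through Degree Five.** Let $q=1$, $v=\nabla f$ and $H=\nabla^2f$. Expanding Equation 3 gives the following generators, up to sign.

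| Degree | Generators |
|---|---|
| 1 | $f$ |
| 2 | $v^\top v$ |
| 3 | $v^\top Hv$ |
| 4 | $v^\top H^2v$ and $v^\top H^2v+\frac12\nabla^3f[v,v,v]$ |
| 5 | $v^\top H^3v+\frac12\nabla^3f[v,v,Hv]$ and $v^\top H^3v+\frac32\nabla^3f[v,v,Hv]+\frac16\nabla^4f[v,v,v,v]$ |

Table 2: The objectives available to full-batch schedules.

The three contractions of degree five are independent by Lemma 3, but only two combinations of them are available. The one-step MAML objective $f(\theta-\tau v)$ has degree-five term $\tau^4\nabla^4f[v,v,v,v]/24$, which is outside their span. A schedule can therefore match this objective through degree four and no further.

## 5 Concluding Remarks

**Limitations.** The classification concerns expansions in the learning rate. Theorem 2 is informative only when $\mathbb E[WS^p]$ is small, and its constant is not explicit. Local momentum, loss-dependent learning rates and weight decay with its own schedule are outside the model. Special families of losses, such as quadratics, can admit further objectives.

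The positive results show what schedules can express, and we report no experiments. The constants in Theorem 5 may grow quickly with $p$. The weights in Theorem 6(2) can be very large, so that statement assumes exact gradients and arithmetic. A user who can store a second model can compute a proximal step more simply.

**Conclusion.** Within-round scheduling controls more than one ratio, and the extent of that control can be described exactly. To every order, a schedule that performs gradient descent on all smooth losses minimizes the loss plus a quadratic form in the proximal path, and every such objective occurs. Proximal personalization is therefore within reach of scheduling alone. Reaching it beyond second order requires negative weights in the full-batch setting, and is impossible with a fresh minibatch at every step.

# A Supplementary Proofs

## A.1 Tree Expansions

Let $T$ be a tree on the vertex set $[n]=\{1,\dots,n\}$, and let $\chi:[n]\to[q]$ be a coloring. Place the tensor $\nabla^{\deg v}f_{\chi(v)}(\theta)$ at each vertex $v$ and contract along the edges. This gives a scalar $\langle T,\chi\rangle$. Giving a root $r$ one more derivative, with a free index, gives a vector $\langle T,\chi,r\rangle$. By the product rule,

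$$\nabla\langle T,\chi\rangle=\sum_{r\in[n]}\langle T,\chi,r\rangle.\tag{7}$$

A map $k:[n]\to[K]$ is **admissible** for $(T,r)$ if it strictly decreases along every path leading away from $r$. Deleting an edge divides $[n]$ into two sides, and we call this unordered partition the **split** of the edge. The **content** of a side is the multi-index that counts its colors.

**Lemma 1.** *For every schedule,*

$$g^{[n]}=\frac{(-1)^{n-1}}{n!}\sum_{T,\chi,r}a_\chi(T,r)\langle T,\chi,r\rangle,\qquad a_\chi(T,r)=\mathbb E\sum_{k\text{ admissible}}w_{k(r),\chi(r)}\prod_{v\ne r}\eta_{k(v),\chi(v)}.\tag{8}$$

*If $|\alpha|=n$, then $P_\alpha=\frac{(-1)^n}{n!}\sum\langle T,\chi,r\rangle$, summed over all $T$, all $r$ and all $\chi$ of content $\alpha$. If $\alpha,\beta\neq0$ and $|\alpha|+|\beta|=n$, then*

$$\langle P_\alpha,P_\beta\rangle=\frac{(-1)^n}{n!}\sum_{T,\chi}N_{\alpha\beta}(T,\chi)\langle T,\chi\rangle,\tag{9}$$

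*where $N_{\alpha\beta}$ counts the oriented edges whose first side has content $\alpha$ and whose second side has content $\beta$.*

*Proof.* Use the losses $\varepsilon f$ with $\varepsilon=\varepsilon_1+\dots+\varepsilon_n$. The coefficient of $\varepsilon_1\cdots\varepsilon_n$ is then $n!$ times the term of degree $n$. For $A\subseteq[n]$, let $y_k(A)$ be the coefficient of $\prod_{v\in A}\varepsilon_v$ in $\theta^{(k)}-\theta$. By Taylor's formula, the coefficient of the same monomial in $\varepsilon\nabla f_j(\theta^{(k)})$ is

$$\sum_{r\in A}\ \sum_{\{A_1,\dots,A_m\}}\nabla^{m+1}f_j(\theta)\big[y_k(A_1),\dots,y_k(A_m)\big],$$

where the inner sum is over the set partitions of $A\setminus\{r\}$. Also,

$$\theta^{(k)}-\theta=-\sum_{i\le k}\sum_j\eta_{i,j}\,\varepsilon\nabla f_j(\theta^{(i-1)}).$$

Unfolding these two identities produces every rooted tree once. Each non-root vertex receives a minus sign, a color and a step index smaller than its parent's. This is Equation 8. The same recursion applied to Equation 3 has no step indices and gives the formula for $P_\alpha$.

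The inner product of two rooted trees joins their roots by an edge. A tree on $[n]$ with an oriented edge is the same as a subset of $[n]$ together with rooted trees on it and on its complement. There are $n!/(|\alpha|!\,|\beta|!)$ subsets of size $|\alpha|$, which gives Equation 9. $\square$

Write $g^{\le p}=\sum_{n\le p}g^{[n]}$, and let $\mathcal V_p$ be the linear span of these fields over all schedules. By Lemma 1, $\mathcal V_p$ is finite-dimensional and $\|\cdot\|_{\mathcal F}$ is finite on it.

**Lemma 2.** *If $S\le1/2$ almost surely, then $\|g-g^{\le p}\|_{\mathcal F}\le C\,\mathbb E[WS^p]$.*

*Proof.* Fix a realization and multiply its learning rates by $u\in[0,1]$. Put $B_m=\max_k\|\partial_u^m\theta^{(k)}\|$. We show by induction that $B_m\le CS^m$ for $1\le m\le p$. The chain rule and the bounds of lower order give

$$\|\partial_u^m\nabla f_j(\theta^{(k)})\|\le B_m+CS^m,\qquad\|\partial_u^{m-1}\nabla f_j(\theta^{(k)})\|\le CS^{m-1}.$$

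Differentiating $\theta^{(k)}=\theta-u\sum_{i\le k}\nabla f_{\eta_i}(\theta^{(i-1)})$ gives $B_m\le SB_m+CS^m$, and the claim follows from $S\le1/2$. Hence the $p$-th derivative in $u$ of the weighted sum in Equation 2 has norm at most $CWS^p$. Its Taylor coefficient of $u^{n-1}$ is the term of degree $n$. Apply Taylor's theorem and take expectations. $\square$

Call an array $a_\chi(T,r)$ **symmetric** if it is unchanged when the vertices are relabeled. The arrays in Lemma 1 are symmetric.

**Lemma 3.** *Let $a$ be symmetric, and let $V=\sum_{T,\chi,r} a_\chi(T,r)\langle T,\chi,r\rangle$.*

1. *If $V=0$ for all $f\in\mathcal F$, then $a=0$.*
2. *$V$ is a gradient field for all $f\in\mathcal F$ if and only if $a_\chi(T,r)$ does not depend on $r$.*

*Proof.* If $a$ does not depend on $r$, Equation 7 shows that $V$ is a gradient.

Conversely, fix $T_0$, $\chi_0$ and distinct vertices $r_0,s_0$. Use one coordinate $x_e$ for each edge $e$ of $T_0$, and two more coordinates $\xi,\xi'$. Let $h_v=\prod_{e\ni v}x_e$, multiplied by $\xi$ if $v=r_0$ and by $\xi'$ if $v=s_0$. Near the origin, set

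$$f_j=\sum_{v:\,\chi_0(v)=j}\varepsilon_vh_v.$$

With a smooth cutoff and small $\varepsilon_v$, these losses belong to $\mathcal F$.

Consider the coefficient of $\varepsilon_1\cdots\varepsilon_n$ in $\partial_{\xi'}V_\xi(0)$. By symmetry, it is $n!$ times the sum of the terms in which each vertex $v$ carries $h_v$. Such a term is nonzero only if each $h_v$ is differentiated exactly once in each of its variables. Every edge of $T$ must then carry a variable shared by its two ends, so $T=T_0$. The free index $\xi$ forces $r=r_0$. The coefficient is therefore $n!\,a_{\chi_0}(T_0,r_0)$.

In the same way, $\partial_\xi V_{\xi'}(0)$ gives $n!\,a_{\chi_0}(T_0,s_0)$. A gradient field has a symmetric Jacobian, which proves part 2. For part 1, omit $\xi'$ and read the same coefficient from $V_\xi(0)$. $\square$

## A.2 Necessity

Fix a coloring and omit it from the notation. Choose three distinct vertices $x,y,z$. Choose a forest on the other vertices, with one marked vertex in each component, and let $\mathcal B$ be the set of its components.

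Given a partition $(X,Y,Z)$ of $\mathcal B$ into possibly empty parts, join the marked vertices of $X$ to $x$, those of $Y$ to $y$, and those of $Z$ to $z$. Adding the edges $xy$ and $xz$ gives a tree $T_x(X,Y,Z)$. Define $T_y(X,Y,Z)$ by adding $yx$ and $yz$ instead, and $T_z(X,Y,Z)$ by adding $zx$ and $zy$.

**Lemma 4.** *For the coefficients of any element of $\mathcal V_p$, and fixed $x,y,z,\mathcal B$, the quantity*

$$a(T_x,x)-a(T_y,x)-a(T_z,x)$$

*depends on $(X,Y,Z)$ only through $X$.*

*Proof.* By linearity it suffices to consider Equation 8. The three trees have the same root, so a given map $k$ contributes the same summand to each. The maps admissible for $T_y$ are those admissible for $T_x$ with $k(z)<k(y)$. The maps admissible for $T_z$ are those with $k(y)<k(z)$. The difference is thus the sum over maps admissible for $T_x$ with $k(y)=k(z)$. For these maps, admissibility depends on $Y$ and $Z$ only through $Y\cup Z=\mathcal B\setminus X$. $\square$

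Now suppose that $a$ does not depend on the root. Lemma 4 then gives a function $\psi_x$ with $a(T_y)+a(T_z)-a(T_x)=2\psi_x(X)$, and likewise functions $\psi_y$ and $\psi_z$. Adding these identities in pairs yields

$$a(T_x)=\psi_y(Y)+\psi_z(Z),\qquad a(T_y)=\psi_x(X)+\psi_z(Z),\qquad a(T_z)=\psi_x(X)+\psi_y(Y).\tag{10}$$

**Lemma 5.** *Let $n\ge2$, and let $a$ be a function on the trees on $[n]$. Suppose that for every $x,y,z,\mathcal B$ there are functions $\psi_x,\psi_y,\psi_z$ satisfying Equation 10. Then there is a unique function $\phi$ on the partitions of $[n]$ into two nonempty sides such that*

$$a(T)=\sum_{e\in T}\phi(\text{split of }e).\tag{11}$$

*Proof.* The case $n=2$ is immediate, so let $n\ge3$.

Every function of the form in Equation 11 satisfies Equation 10. Indeed, the splits of the edges outside $\{xy,xz,yz\}$ are the same in all the trees considered. In both $T_x$ and $T_z$, the remaining edge at $y$ cuts off exactly $y$ and the components in $Y$, and the same holds for $x$ and $z$. We may therefore subtract such functions from $a$.

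*Stars.* On the star with center $v$, Equation 11 equals $\sum_{u\ne v}\phi(u)$, where $\phi(u)$ is the value of the split that isolates $u$. The matrix $\mathbf 1\mathbf 1^\top-I$ is invertible, so the stars determine these values uniquely. After subtracting, we may assume that $a$ vanishes on all stars.

*Double stars.* These are the trees with exactly two non-leaf vertices, which we call the centers. Let $\mathcal B$ consist of single vertices. Since $T_x(\mathcal B,\emptyset,\emptyset)$ is a star, $\psi_y(\emptyset)+\psi_z(\emptyset)=0$. The same holds for the other two pairs, so all three functions vanish at $\emptyset$. For any partition $(X,Y)$ of $\mathcal B$, it follows that

$$a\big(T_x(X,Y,\emptyset)\big)=\psi_y(Y)=a\big(T_z(\emptyset,Y,X)\big).$$

Thus the center on one side of a double star can be changed from $x$ to any other vertex $z$ of that side without changing $a$. The value of a double star therefore depends only on the split of its central edge. This determines $\phi$ uniquely on the remaining splits. After subtracting again, $a$ vanishes on all trees with at most two non-leaf vertices.

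*Other trees.* The non-leaf vertices form a subtree. If there are at least three, they contain a path $y,x,z$, and the tree is $T_x(X,Y,Z)$ with $Y$ and $Z$ nonempty. By Equation 10,

$$a\big(T_x(X,Y,Z)\big)=a\big(T_x(X\cup Z,Y,\emptyset)\big)+a\big(T_x(X\cup Y,\emptyset,Z)\big)-a\big(T_x(\mathcal B,\emptyset,\emptyset)\big).$$

Each tree on the right has fewer non-leaf vertices. By induction, $a=0$. $\square$

*Proof of Theorem 1, parts 1 and 3.* Let $V\in\mathcal V_p$ be a gradient field for every $f\in\mathcal F$. Replacing $f$ by $\varepsilon f$ shows that each of its homogeneous terms is a gradient field. The term of degree one is a combination of the $\nabla f_j$.

In degree $n\ge2$, the coefficients do not depend on the root, by Lemma 3. Lemmas 4 and 5 then give a function $\phi_\chi$ for each coloring. Since $\phi_\chi$ is unique and the array is symmetric, its value on a split depends only on the contents $\{\alpha,\beta\}$ of the two sides. By Equations 7 and 9, the term of degree $n$ is a combination of the $\nabla\langle P_\alpha,P_\beta\rangle$. Hence $V\in\nabla\mathcal O_p$, which proves part 1.

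If a combination of the generators has zero gradient, its arrays vanish by Lemma 3. The uniqueness in Lemma 5 then shows that all its coefficients vanish. For $q=1$, there are $\lfloor n/2\rfloor$ unordered pairs of positive integers with sum $n$. $\square$

## A.3 Sufficiency

Let $G_\eta=\mathrm{id}-\nabla f_\eta$ be a gradient step. By Equation 3, the proximal map $J_t=\mathrm{id}+P(t)$ is the inverse of $G_{-t}$. Write $\equiv$ for equality through degree $p$.

**Lemma 6.** *If $\Phi$ is a composition of gradient steps and proximal maps, then the truncation of $\Phi-\mathrm{id}$ at degree $p$ lies in $\mathcal V_p$.*

*Proof.* For gradient steps alone, this is the case $w=-\eta$ of Equation 2.

Let $G=G_{-t}$, and consider the linear operator $\mathsf K\Psi=\Psi\circ G$. The operator $1-\mathsf K$ raises the degree by at least one, so $(1-\mathsf K)^{p+1}\equiv0$. Expanding this identity and multiplying by $\mathsf K^{-1}$ gives

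$$\mathsf K^{-1}\equiv\sum_{m=0}^p(-1)^m\binom{p+1}{m+1}\mathsf K^m.$$

Composition on the right is linear. So for any compositions $\Psi,\Psi'$ of the given kind,

$$\Psi\circ J_t\circ\Psi'\equiv\sum_{m=0}^p(-1)^m\binom{p+1}{m+1}\,\Psi\circ G^m\circ\Psi'.\tag{12}$$

The coefficients sum to one and do not depend on $f$. Use Equation 12 to remove the proximal maps one at a time. $\square$

To obtain Equation 6, take $\Psi=\Psi'=\mathrm{id}$ and $t=\tau$ in Equation 12. Substitute $G^m(\theta)=\theta+\tau\sum_{k\le m}\nabla f(\theta^{(k-1)})$, and use $\sum_{m=k}^p(-1)^m\binom{p+1}{m+1}=(-1)^k\binom pk$ together with $\nabla_\theta e=-P$.

*Proof of Theorem 1, part 2.* We first show that $\nabla\mathcal O_p\subseteq\mathcal V_p$. Clearly $\nabla f_j\in\mathcal V_p$. For a real number $u$, Equation 3 gives

$$G_{-(1-u)s}\circ J_s=\mathrm{id}+uP(s).$$

By Lemma 6, the truncation of $J_t\circ(\mathrm{id}+uP(s))-\mathrm{id}$ lies in $\mathcal V_p$ for all small $u,s,t$. It is a polynomial in these variables, so its coefficients lie in $\mathcal V_p$ too. For $\alpha,\beta\ne0$ with $|\alpha|+|\beta|\le p$, the coefficient of $us^\alpha t^\beta$ is $(\partial_\theta P_\beta)P_\alpha$. Each $P_\beta$ is a gradient by Equation 5, so its Jacobian is symmetric. Therefore

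$$\nabla\langle P_\alpha,P_\beta\rangle=(\partial_\theta P_\alpha)P_\beta+(\partial_\theta P_\beta)P_\alpha\in\mathcal V_p.$$

Next we shorten the schedules. The space $\mathcal V_p$ is spanned by the truncations of the fields $\nabla f_j(\theta^{(k)})$ for deterministic schedules. Each is a polynomial of degree at most $p-1$ in the learning rates. A monomial thus involves at most $p-1$ steps, and setting the other rates to zero deletes the other steps. Hence every coefficient is also a coefficient of the truncation of $\nabla f_j(\theta^{(p-1)})$.

The values of a polynomial on a nonempty open set span the same space as its coefficients. The positive, strictly decreasing schedules of length $p-1$ form such a set. We can therefore choose $L$ of them, with batches $j_1,\dots,j_L$, so that the corresponding truncated fields $V_\ell=\nabla f_{j_\ell}(\theta^{(p-1)})$ span $\mathcal V_p$. Let $A_\ell\in\mathcal V_p$ be the truncation of $\theta-\theta^{(p-1)}$ for schedule $\ell$.

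Choose $\ell$ uniformly, run schedule $\ell$, and finish with one step of size $b_\ell$ on batch $j_\ell$. With $w=\eta$, this gives

$$g^{\le p}=\frac1L\sum_{\ell=1}^L(A_\ell+b_\ell V_\ell).$$

Since the $V_\ell$ span $\mathcal V_p$, the real numbers $b_\ell$ can be chosen to make this equal to $\nabla O$. $\square$

*Proof of Theorem 2.* The functional $\operatorname{Rot}$ is a seminorm bounded by $\|\cdot\|_{\mathcal F}$. If $V\in\mathcal V_p$ and $\operatorname{Rot}(V)=0$, then each $V_f$ is a uniform limit of gradients. It has zero circulation around every loop, and so it is a gradient. By the two parts of the proof of Theorem 1, the kernel of $\operatorname{Rot}$ on $\mathcal V_p$ is exactly $\nabla\mathcal O_p$.

Thus $\operatorname{Rot}$ and the distance to $\nabla\mathcal O_p$ are two norms on the finite-dimensional space $\mathcal V_p/\nabla\mathcal O_p$. Some $O\in\mathcal O_p$ therefore satisfies

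$$\|g^{\le p}-\nabla O\|_{\mathcal F}\le C\operatorname{Rot}(g^{\le p})\le C\operatorname{Rot}(g)+C\|g-g^{\le p}\|_{\mathcal F}.$$

The triangle inequality and Lemma 2 complete the proof. $\square$

## A.4 Signs and Fresh Minibatches

*Proof of Proposition 3.* For $q=1$, the two roots of a two-vertex tree have equal coefficients. Every tree with three vertices is a path. Its coefficient is $\mathbb E\sum_kw_k(\sum_{i<k}\eta_i)^2$ when it is rooted at the center, and $\mathbb E\sum_{i<j<k}\eta_i\eta_jw_k$ when it is rooted at an end. The difference is $D$, so Lemma 3 gives the claims about order.

By Lemma 3, $D$ is a linear functional on $\mathcal V_3$ that vanishes on the kernel of $\operatorname{Rot}$. Hence $|D|\le C\operatorname{Rot}(g^{\le3})$, and Lemma 2 at order 3 gives the stated inequality.

Finally, suppose the weights are nonnegative and $D=0$. Then almost surely $w_k>0$ implies $\eta_i=0$ for all $i<k$. Every gradient with positive weight is thus evaluated at $\theta$. $\square$

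*Proof of Theorem 4.* For a set partition $\Pi$ of $[n]$, define

$$b_\Pi(T,r)=\mathbb E\sum_k w_{k(r)}\prod_{v\ne r}\eta_{k(v)},$$

where the sum is over the admissible maps whose level sets are exactly the blocks of $\Pi$. Vertices with the same step index use the same batch, and different steps use independent batches. Equation 8 therefore becomes

$$a_\chi(T,r)=\sum_{\Pi:\ \chi\text{ constant on blocks}}b_\Pi(T,r)\prod_{A\in\Pi}\rho_{\chi(A)}.\tag{13}$$

Fix $\Pi$ with $m$ blocks and give the blocks the colors $1,\dots,m$. Take $q=m+1$, so that $(\rho_1,\dots,\rho_m)$ ranges over an open set. The coefficient of $\rho_1\cdots\rho_m$ in Equation 13 is $b_\Pi(T,r)$. By Lemma 3, it does not depend on $r$.

If a block has two or more vertices, place the root in it. The root is the unique maximum of every admissible map, so $b_\Pi=0$.

If all blocks are singletons, then $b_\Pi(T,r)$ is the number of admissible bijections $[n]\to[n]$, multiplied by

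$$m_n=\mathbb E\sum_{k_1<\dots<k_n}\eta_{k_1}\cdots\eta_{k_{n-1}}w_{k_n}.$$

For a star, this number is $(n-1)!$ with the root at the center and $(n-2)!$ with the root at a leaf. These differ for $n\ge3$, so $m_n=0$. Hence $g^{[n]}=0$ for $3\le n\le p$. The first two terms are $m_1\nabla f_\rho$ and $-m_2\nabla^2f_\rho\nabla f_\rho$, as claimed.

For the converse, take $K=2$ and $w_1=0$, and let $\eta_1$ be uniform on $p$ distinct values. The term of degree $n$ is proportional to $\mathbb E[w_2\eta_1^{n-1}]$. Choosing $w_2$ as a function of $\eta_1$ lets us prescribe these $p$ moments, because a Vandermonde matrix is invertible. $\square$

## A.5 Convergence and Analytic Losses

*Proof of Theorem 5.* By Equation 5, the Taylor series of $(1-\lambda)f+\lambda f(\theta+P(\tau))$ has the form $\sum_n\tau^{n-1}O^{[n]}$, with $\sum_{n\le p}O^{[n]}\in\mathcal O_p$. Take the schedule that Theorem 1(2) provides for this element. Choose $\tau_0\le1/2$ with $\tau_0S\le1/2$.

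The gradient of this user objective is $(1-\lambda)\nabla f-\lambda P'(\tau)$. Since $\|(I+\tau\nabla^2f)^{-1}\|\le2$, implicit differentiation of Equation 3 bounds the first $p+1$ derivatives of $P$ in $\tau$ by a constant. It also bounds $\partial_\theta P'$. Hence $\nabla F_\lambda$ is $C$-Lipschitz, and it differs from its truncation by at most $C\tau^p$.

Let $\hat g$ be the average of $(\theta-\theta^{(p)})/\tau$ over the sampled users. Then $\|\hat g\|\le C$, and Lemma 2 gives $\|\mathbb E\hat g-\nabla F_\lambda(\theta)\|\le C\tau^p$. With $\gamma=N^{-1/2}$, smoothness yields

$$\mathbb EF_\lambda(\theta-\gamma\hat g)\le F_\lambda(\theta)-\frac\gamma2\|\nabla F_\lambda(\theta)\|^2+C\gamma\tau^{2p}+C\gamma^2.$$

Sum over the $N$ rounds and divide by $\gamma N/2$. $\square$

*Proof of Theorem 6.* For $z\in\mathbb C^d$, splitting $z$ into real and imaginary parts gives $\|\nabla^{k+1}f(\theta)[z,\dots,z]\|\le k!\,(\sqrt2\|z\|)^k$. So $\nabla f$ extends holomorphically to the complex ball of radius $1/3$ around each real point, with norm at most 2. By Cauchy's estimate, its Jacobian has norm at most 12 on the ball of radius $1/6$.

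*Part 1.* Let $\tau$ be complex with $|\tau|\le1/(24p)$. The iterates in Equation 6 stay within $2p|\tau|\le1/12$ of $\theta$. The map $z\mapsto-\tau\nabla f(\theta+z)$ is a contraction of the ball of radius $1/6$, so its fixed point $P(\tau)$ is holomorphic. The error in Equation 6 is

$$\sum_{k=1}^p(-1)^{k-1}\binom pk\nabla f(\theta^{(k-1)})-\nabla f\big(\theta+P(\tau)\big).$$

It is holomorphic in $\tau$, has norm at most $2^{p+1}$, and vanishes to order $p$ at zero. The Schwarz lemma bounds it by $2^{p+1}(24p|\tau|)^p$. For small $\tau$, the choice $p=\lfloor1/(96|\tau|)\rfloor$ makes this at most $2^{1-p}$.

*Part 2.* We first continue the proximal path. Fix $t_0\in[0,\tau]$, and put $y=\theta+P(t_0)$ and $H=\nabla^2f(y)$. By convexity, $\|(I+t_0H)^{-1}\|\le1$. The equation $y+z+t\nabla f(y+z)=\theta$ is equivalent to

$$z=-(I+t_0H)^{-1}\Big[(t-t_0)\nabla f(y+z)+t_0\big(\nabla f(y+z)-\nabla f(y)-Hz\big)\Big].$$

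On a ball $\|z\|\le R\le1/12$, the right side has norm at most $2|t-t_0|+C\tau R^2$ and Lipschitz constant at most $C(|t-t_0|+\tau R)$, with $C$ absolute. So there are $R,\delta_0>0$, depending only on $\tau$, for which it is a contraction of the ball whenever $|t-t_0|<\delta_0$.

The fixed point is holomorphic in $t$ and real for real $t$. For real $t\ge0$ it gives the unique proximal point, so these local solutions agree on overlaps. Hence $P$ extends holomorphically to the $\delta_0$-neighborhood $\Omega$ of $[0,\tau]$, with $\|P\|\le\tau+1$.

Let $\sigma$ be the conformal map from the unit disc onto $\Omega$ with $\sigma(0)=0$ and $\sigma'(0)>0$. Its Taylor coefficients are real, by the symmetry of $\Omega$. Write $P(\sigma(\omega))=\sum_{k\ge1}Q_k\omega^k$. Then $\|Q_k\|\le\tau+1$, and each $Q_k$ is a real linear combination of $P_1,\dots,P_k$ whose coefficients depend only on $\tau$.

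Since $|\sigma^{-1}(\tau)|<1$, this series and its derivative converge geometrically at $\sigma^{-1}(\tau)$. The two targets are $-(1-\lambda)P_1-\lambda P'(\tau)$ and $-P(\tau)/\tau$. Each is therefore within $\epsilon/2$ of a fixed linear combination of $P_1,\dots,P_n$, for some $n\le C_\tau\log(1/\epsilon)$.

Finally, run the schedule of Equation 6 with $p=n$ and the positive learning rate $j\delta$, for each $j=1,\dots,n$. By part 1 and Cauchy's estimate, its method gradient is

$$-\sum_{k=1}^n(-j\delta)^{k-1}P_k+O(\delta^n),$$

uniformly in $f$, $\theta$ and $d$. Inverting the Vandermonde matrix expresses each $P_k$ as a linear combination of these $n$ method gradients, with error $O(\delta)$. Choose $\delta$ so that the resulting error in the target is at most $\epsilon/2$, and absorb the coefficients into the weights. $\square$
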